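\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE \bf A short proof of opinion separation in\\
trust--mistrust social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia, Cao and Johansson showed that structural balance among the
root agents of a signed network decides the outcome of
DeGroot-type averaging. Suppose that the weights obey the usual
uniform bounds and that time is divided into intervals of bounded
length, over each of which the joint graph contains a spanning
tree. If the roots are unbalanced over every interval, all opinions
tend to zero. If all intervals have the same roots, balanced by the
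same two nonempty camps, then these camps polarize and the other
opinions are asymptotically confined between the two polarized
values. We give a short, self-contained proof of this result. Both
cases follow from one pigeonhole argument on the agents whose
opinions are nearly extreme. No consensus theorem, spectral theory
or cycle characterization of balance is used. The proof covers
fixed and time-varying graphs, in discrete and in continuous time,
and gives an explicit decay rate in the unbalanced case.
\end{abstract}

\section{Introduction}

A social group is structurally balanced when it splits into two
camps, with trust inside each camp and mistrust between them
\cite{CaHa56}. Altafini \cite{Al13} connected this notion with
averaging in the style of DeGroot \cite{De74} by letting each agent
reverse the opinions of those it mistrusts. On a fixed, strongly
connected graph, balance then produces two opposite opinions, and
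imbalance drives all opinions to zero.

Xia, Cao and Johansson \cite{XiCaJo16} extended this picture to
graphs that may change with time and need only jointly contain a
spanning tree. What matters there is the balance of the roots,
which are the agents that influence everyone. Their proof doubles
the network by the lifting of Hendrickx \cite{He14}, determines the
connectivity of the doubled graph, and invokes the consensus
theorems of \cite{ReBe05,CaMoAn08}. The agents that are not roots
require two further arguments: a spectral computation for fixed
graphs and a recursive estimate for time-varying ones.

Other proofs of such results are available. Liu, Chen, Ba\c{s}ar
and Belabbas \cite{LiChBaBe15} use the lifting for jointly strongly
connected graphs and for fixed rooted graphs. They also complete a
step of \cite{XiCaJo16} concerning negative directed cycles. A
decomposition of the transition matrix gives a related reduction to
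unsigned consensus \cite{MeMeHo17}. Confinement between the
polarized values is also studied in \cite{MeDuJi16,MeMeHo19}.
Closest in spirit to our argument are
\cite{MeShJoCaHo16,PrMaCa16,PrCa17}, which work with the moduli of
the opinions. They show that the moduli agree in the limit under
joint strong connectivity or reciprocity. Since moduli carry no
signs, deciding between polarization and neutralization is then a
separate step.

In this paper, we keep the signs and follow the agents whose
opinions are close to the largest modulus. With a suitable
tolerance, the set of these agents can only shrink. Unless it
becomes empty, it stays unchanged over some interval. It then
contains the roots, and the signs of its opinions balance them.
This one observation gives neutralization and polarization
together. It also identifies the polarized value with the limit of
the largest modulus in the \emph{whole} network, so the other
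agents need no estimate of their own. We obtain all nine theorems
of \cite{XiCaJo16} in this way. Theorem numbers refer to the
corrected arXiv version of that paper.

Several ingredients are borrowed. The largest modulus is the
Lyapunov function of \cite{MeShJoCaHo16,PrMaCa16}. Following
extreme values, and counting how often a monotone sequence of sets
can change, are standard devices for unsigned networks
\cite{Mo05,BlHeOlTs05,CaMoAn08,ChFuNo14}. The agent--sign pairs
used below are the vertices of Hendrickx's doubled graph, although
we need nothing about its connectivity. Our contribution is
Lemma~\ref{lm:key} and the derivation of all the results from it.

Section~\ref{se:mot} shows the idea on three agents, and
Section~\ref{se:problem} fixes the models and assumptions.
Section~\ref{se:discrete} contains the proof in discrete time.
Section~\ref{se:continuous} supplies the one estimate that differs
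in continuous time. Examples and conclusions follow in
Sections~\ref{se:examples} and~\ref{se:conclusion}.

\section{Motivating example}\label{se:mot}

Let $\eta\in\{-1,1\}$ and consider
\begin{equation}\label{eq:example}
\begin{split}
x_1(t+1)&=\tfrac12\big(x_1(t)-x_2(t)\big),\\
x_2(t+1)&=\tfrac12\big(x_2(t)+\eta x_1(t)\big),\\
x_3(t+1)&=\tfrac13\big(x_1(t)+x_2(t)+x_3(t)\big),
\end{split}
\end{equation}
with initial opinions in $[-1,1]$. The roots are agents 1 and 2.
Suppose that agent 1 is still extreme after two steps, say
$x_1(2)=1$. An average of numbers in $[-1,1]$ is extreme only if
all of them take the same extreme value. Hence $x_1(1)=1$ and
$x_2(1)=-1$. One step earlier, the same reasoning gives $x_1(0)=1$,
$x_2(0)=-1$ and $\eta x_1(0)=-1$.

Thus $\eta=-1$, which means that the roots are balanced, and the
signs of their initial opinions display the two camps. The general
proof traces opinions backward in the same way, with ``nearly
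extreme'' in place of ``extreme''.

\section{Problem formulation}\label{se:problem}

The agents form the set $\mathcal V=\{1,\ldots,N\}$, and
$x_i(t)\in\mathbb R$ is the opinion of agent $i$. We write
$\|x\|=\max_i|x_i|$, and $x_{\mathcal U}$ for the restriction of
$x$ to $\mathcal U\subseteq\mathcal V$. The discrete-time model is
\begin{equation}\label{eq:dt}
x(t+1)=P(t)x(t),\qquad t=0,1,\ldots,
\end{equation}
with $P(t)=(p_{ij}(t))$. The continuous-time model is
\begin{equation}\label{eq:ct}
\dot x_i=-\sum_{j\neq i}|a_{ij}(t)|
\big(x_i-\sgn(a_{ij}(t))x_j\big),
\end{equation}
which we abbreviate as $\dot x=-L(t)x$.

A signed edge $(j,i,e)$ leads from $j$ to $i\neq j$ and has sign
$e\in\{-1,1\}$. The graph $\mathbb G(P(t))$ contains this edge when
$e\,p_{ij}(t)>0$, and $\mathbb G(L(t))$ contains it when
$e\,a_{ij}(t)>0$. A \emph{root} is a vertex with a directed path to
every other vertex. A graph \emph{contains a spanning tree} if it
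has a root.

Throughout, $0=t_0<t_1<\cdots$ are times with $t_k\to\infty$ and
$t_{k+1}-t_k\le T$. They are integers in discrete time. The
\emph{joint graph} $\mathbb H_k$ consists of all signed edges
present at some time in $[t_k,t_{k+1})$, so it may contain both
$(j,i,1)$ and $(j,i,-1)$. Its set of roots is $\mathcal R_k$.

\begin{assumption}\label{as:dt}
For all $i$ and $t$, $p_{ii}(t)>0$ and $\sum_j|p_{ij}(t)|=1$. There
is $\gamma\in(0,1)$ such that every nonzero entry of every $P(t)$
has modulus at least $\gamma$.
\end{assumption}

\begin{assumption}\label{as:ct}
The weights $a_{ij}$ are piecewise continuous. There are
$d,\alpha>0$ such that $\sum_{j\neq i}|a_{ij}(t)|\le d$ for all $i$
and $t$, and every edge $(j,i,e)$ of every $\mathbb H_k$ satisfies
\[
\int_{t_k}^{t_{k+1}}\max\{e\,a_{ij}(t),0\}\,dt\ge\alpha .
\]
\end{assumption}

Assumption~\ref{as:dt} is the one made in \cite{XiCaJo16}. In
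continuous time, that paper takes piecewise constant weights whose
nonzero moduli lie in $[\gamma_1,\gamma_2]$ with $\gamma_1>0$. Its
dwell times are at least some $\tau>0$, and its $t_k$ are switching
instants. Assumption~\ref{as:ct} then holds with $d=N\gamma_2$ and
$\alpha=\gamma_1\tau$.

\begin{definition}
A vector $\sigma\in\{-1,1\}^{\mathcal U}$ \emph{balances}
$\mathcal U$ in a signed graph if $\sigma_j=e\sigma_i$ for every
edge $(j,i,e)$ with $i,j\in\mathcal U$. The set $\mathcal U$ is
\emph{balanced} if such a vector exists, and \emph{unbalanced}
otherwise.
\end{definition}

The two camps are the sets on which $\sigma$ equals $1$ and $-1$.
One of them may be empty.

\begin{definition}
A set of agents \emph{polarizes} if, for almost every $x(0)$, their
opinions converge to limits that have a common positive modulus and
include both signs.
\end{definition}

We use three immediate facts about roots.
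\begin{itemize}
\item[(R1)] No edge enters the root set from outside, since a
vertex with an edge to a root is itself a root.
\item[(R2)] A nonempty set that no edge enters from outside
contains every root, since each root has a path into the set.
\item[(R3)] A vector balancing the root set is unique up to sign.
Indeed, any two roots are joined by a path, the path stays among
the roots by (R1), and its edges determine the relative sign of its
ends.
\end{itemize}

\section{Discrete-time model}\label{se:discrete}

In this section Assumption~\ref{as:dt} holds,
$\varepsilon=\gamma^T$, and $x(t)$ is any solution of
(\ref{eq:dt}). For $s\in\{-1,1\}$ and $M\ge\|x\|$, the number
$M-sx_i$ is the distance from $x_i$ to the extreme value $sM$. The
first lemma says that an agent can be near an extreme only if it
and its neighbors were near the corresponding extremes before.

\begin{lemma}\label{lm:step}
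(a) $\|x(t)\|$ is nonincreasing.

(b) Let $M\ge\|x(t_k)\|$ and $s\in\{-1,1\}$. If $(j,i,e)$ is an
edge of $\mathbb H_k$, or if $j=i$ and $e=1$, then
\begin{equation}\label{eq:step}
M-sx_i(t_{k+1})\ge\varepsilon\big(M-se\,x_j(t_k)\big).
\end{equation}
\end{lemma}
{\it Proof.} Since $\sum_l|p_{il}(t)|=1$,
\[
M-sx_i(t+1)=\sum_l|p_{il}(t)|\big(M-s\sgn(p_{il}(t))x_l(t)\big).
\]
For $M\ge\|x(t)\|$ all terms are nonnegative, which gives (a). For
(b), choose $r\in[t_k,t_{k+1})$ with $e\,p_{ij}(r)>0$. Going
backward from $t_{k+1}$, keep only one term of the sum at each
step: the term $l=j$ at time $r$, and the diagonal term at the
other times. This yields
\begin{align*}
M-sx_i(t_{k+1})
&\ge\gamma^{t_{k+1}-r-1}\big(M-sx_i(r+1)\big)\\
&\ge\gamma^{t_{k+1}-r}\big(M-se\,x_j(r)\big)\\
&\ge\gamma^{t_{k+1}-t_k}\big(M-se\,x_j(t_k)\big),
\end{align*}
and $t_{k+1}-t_k\le T$. \hfill$\Box$

The next lemma is the core of the proof. If the largest modulus
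hardly decreases over $N$ intervals, then the roots of one of these
intervals are balanced and nearly polarized.

\begin{lemma}\label{lm:key}
Suppose that every joint graph contains a spanning tree. Put
\[
M_k=\|x(t_k)\|,\qquad \delta_k=\varepsilon^{-N}(M_k-M_{k+N}).
\]
If $\delta_k<M_k$, then there are $\ell\in\{k,\ldots,k+N-1\}$ and a
vector $\sigma$ balancing $\mathcal R_\ell$ in $\mathbb H_\ell$
such that
\begin{equation}\label{eq:near}
\|x_{\mathcal R_\ell}(t_k)-M_k\sigma\|\le\delta_k .
\end{equation}
\end{lemma}
{\it Proof.} For $m=0,\ldots,N$, let $S_m$ be the set of pairs
$(i,s)\in\mathcal V\times\{-1,1\}$ with
\[
M_k-sx_i(t_{k+m})\le\varepsilon^m\delta_k .
\]
By Lemma~\ref{lm:step} with $M=M_k$,
\begin{equation}\label{eq:back}
(i,s)\in S_{m+1}\ \Longrightarrow\ (j,se)\in S_m
\end{equation}
for every edge $(j,i,e)$ of $\mathbb H_{k+m}$, and also for $j=i$,
$e=1$. The latter case gives
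\[
S_0\supseteq S_1\supseteq\cdots\supseteq S_N .
\]
The set $S_N$ is nonempty by the definition of $\delta_k$. The set
$S_0$ has at most one pair for each agent, because $(i,s)\in S_0$
implies $sx_i(t_k)\ge M_k-\delta_k>0$. These $N+1$ nested sets thus
have sizes between $1$ and $N$, so $S_m=S_{m+1}$ for some $m<N$.

Write this set as $\{(i,\sigma_i):i\in\mathcal U\}$ and let
$\ell=k+m$. By (\ref{eq:back}), every edge $(j,i,e)$ of
$\mathbb H_\ell$ with $i\in\mathcal U$ has $j\in\mathcal U$ and
$\sigma_j=e\sigma_i$. Hence $\mathcal U\supseteq\mathcal R_\ell$ by
(R2), and the restriction of $\sigma$ balances $\mathcal R_\ell$.
Finally, $S_m\subseteq S_0$ gives (\ref{eq:near}). \hfill$\Box$

\begin{proposition}\label{pr:main}
Suppose that every joint graph contains a spanning tree.

(i) If $\mathcal R_k$ is unbalanced in $\mathbb H_k$ for every $k$,
then
\begin{equation}\label{eq:rate}
\|x(t_{k+N})\|\le(1-\varepsilon^N)\|x(t_k)\|,\qquad k\ge0 .
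\end{equation}

(ii) If $\mathcal R_k=\mathcal R$ for every $k$, and one vector
$\sigma$ balances $\mathcal R$ in every $\mathbb H_k$, then
\begin{equation}\label{eq:limit}
x_{\mathcal R}(t)\to c\,\sigma
\quad\text{and}\quad\|x(t)\|\to|c|,
\end{equation}
where $c$ is a linear function of $x(0)$, not identically zero.
\end{proposition}
{\it Proof.} (i) Lemma~\ref{lm:key} forces $\delta_k\ge M_k$, which
is (\ref{eq:rate}).

(ii) By (R1), $x_{\mathcal R}$ obeys a system of the same form on
its own. Since $\sigma$ balances $\mathcal R$, it is a constant
solution of that system. By Lemma~\ref{lm:step}(a),
$\|x_{\mathcal R}(t)-c\sigma\|$ is therefore nonincreasing for
every real $c$.

Let $\mu=\lim_{t\to\infty}\|x(t)\|$. If $\mu=0$, take $c=0$.
Otherwise $M_k\to\mu>0$ and $\delta_k\to0$, so Lemma~\ref{lm:key}
applies for all large $k$. By (R3), it places
$x_{\mathcal R}(t_k)$ within $\delta_k$ of $M_k\sigma$ or of
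$-M_k\sigma$. Hence, for $c=\mu$ or $c=-\mu$, the quantity
$\|x_{\mathcal R}(t)-c\sigma\|$ tends to zero along a subsequence.
Being monotone, it tends to zero. This proves (\ref{eq:limit}).
The limit $c$ is linear in $x(0)$ because the system is linear, and
$c=1$ when $x_{\mathcal R}(0)=\sigma$. \hfill$\Box$

\subsection{$\mathbb G(P(t))$ is fixed}

For constant weights, all opinions converge.

\begin{theorem}\label{thm:dfixed}
Let $P(t)\equiv P$ satisfy Assumption~\ref{as:dt}, and let
$\mathbb G(P)$ contain a spanning tree, with root set $\mathcal R$.

(i) If $\mathcal R$ is unbalanced, then $x(t)\to0$ for every
$x(0)$.

(ii) If $\sigma$ balances $\mathcal R$, then $x(t)\to cv$. Here $v$
is a fixed vector with $v_{\mathcal R}=\sigma$ and $\|v\|=1$, and
$c$ is a nonzero linear function of $x(0)$. In particular, if some
edge between roots is negative, then $\mathcal R$ polarizes at
$\pm c$ and the other opinions converge to points of $[-|c|,|c|]$.

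(iii) If $\mathcal V$ is balanced and some edge is negative, then
$\mathcal V$ polarizes.
\end{theorem}
{\it Proof.} Take $t_k=k$. Part (i) follows from (\ref{eq:rate}).

For (ii), the equilibria are the solutions of $Lv=0$, where
$L=I-P$. Listing the roots first, (R1) gives
\[
L=\begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix},
\qquad L_{11}\sigma=0 .
\]
If $L_{22}w=0$, then $(0,w)$ is a constant solution that vanishes
on $\mathcal R$, so $w=0$ by (\ref{eq:limit}). Thus $L_{22}$ is
invertible, and there is exactly one equilibrium $v$ with
$v_{\mathcal R}=\sigma$. (If $\mathcal R=\mathcal V$, then
$v=\sigma$.) Applying (\ref{eq:limit}) to $v$ gives $\|v\|=1$.
Applying it to the solution $x(t)-cv$, whose root entries tend to
zero, gives $x(t)\to cv$. Moreover, $c\neq0$ outside a hyperplane
of initial states, and a negative edge between roots makes $\sigma$
take both signs.

For (iii), a vector balancing $\mathcal V$ is an equilibrium, and
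it takes both signs. With its restriction to $\mathcal R$ as
$\sigma$, it is the vector $v$ of (ii). \hfill$\Box$

\begin{remark}
This gives Theorem~2 of \cite{XiCaJo16}. For
$\mathcal R=\mathcal V$ it gives Theorem~1 there: a strongly
connected network with a negative edge polarizes if it is balanced,
and tends to zero otherwise.
\end{remark}

\subsection{$\mathbb G(P(t))$ is time-varying}

\begin{theorem}\label{thm:dvar}
Let Assumption~\ref{as:dt} hold, and let every $\mathbb H_k$
contain a spanning tree.

(i) If $\mathcal R_k$ is unbalanced in $\mathbb H_k$ for every $k$,
then $x(t)\to0$ for every $x(0)$, at the rate (\ref{eq:rate}). The
sets $\mathcal R_k$ may vary with $k$.

(ii) Suppose that $\mathcal R_k=\mathcal R$ for every $k$, and that
one vector $\sigma$, taking both signs, balances $\mathcal R$ at
all times. Then $\mathcal R$ polarizes. For every $x(0)$, there is
$c$ with $x_{\mathcal R}(t)\to c\sigma$ and
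\[
\limsup_{t\to\infty}|x_i(t)|\le|c|
\qquad\text{for all } i\in\mathcal V .
\]
\end{theorem}
{\it Proof.} Part (i) follows from (\ref{eq:rate}) and
Lemma~\ref{lm:step}(a). Part (ii) follows from (\ref{eq:limit}),
since $|x_i(t)|\le\|x(t)\|$ and $c\neq0$ outside a hyperplane.
\hfill$\Box$

\begin{remark}
Parts (i) and (ii) give Theorems~6 and~5 of \cite{XiCaJo16},
respectively. When every $\mathcal R_k$ equals $\mathcal V$, they
give Theorems~4 and~3.
\end{remark}

\section{Continuous-time model}\label{se:continuous}

After Lemma~\ref{lm:step}, we used only three further properties of
the model. It is linear, a set that no edge enters evolves on its
own, and a vector balancing such a set is a constant solution on
it. All three are evident for (\ref{eq:ct}). Only
Lemma~\ref{lm:step} needs a new proof.

\begin{lemma}\label{lm:ct}
Under Assumption~\ref{as:ct}, the solutions of (\ref{eq:ct})
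satisfy both parts of Lemma~\ref{lm:step} with
$\varepsilon=\exp(-dT)\min\{1,\alpha\}$.
\end{lemma}
{\it Proof.} Fix $r\ge0$ and $M\ge\|x(r)\|$. For $t\ge r$ put
\[
u_{i,s}(t)=\exp\big(d(t-r)\big)\big(M-sx_i(t)\big).
\]
Differentiation gives
\[
\dot u_{i,s}=\Big(d-\sum_{j\neq i}|a_{ij}|\Big)u_{i,s}
+\sum_{j\neq i}|a_{ij}|\,u_{j,\,s\sgn(a_{ij})},
\]
where terms with $a_{ij}=0$ are omitted. This linear system has
nonnegative coefficients and nonnegative initial values. Its Picard
iterates are nonnegative, so every $u_{i,s}$ is nonnegative, and
hence also nondecreasing. Nonnegativity gives (a).

Now take $r=t_k$. Monotonicity gives
$u_{i,s}(t_{k+1})\ge u_{i,s}(t_k)$. For an edge $(j,i,e)$ of
$\mathbb H_k$, keeping one term of $\dot u_{i,s}$ gives
\begin{align*}
u_{i,s}(t_{k+1})
&\ge\int_{t_k}^{t_{k+1}}\max\{e\,a_{ij}(t),0\}\,u_{j,se}(t)\,dt\\
&\ge\alpha\,u_{j,se}(t_k).
\end{align*}
Dividing by $\exp(d(t_{k+1}-t_k))\le\exp(dT)$ proves (b).
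\hfill$\Box$

Consequently, Lemma~\ref{lm:key} and Proposition~\ref{pr:main} hold
for (\ref{eq:ct}) with this $\varepsilon$, by the same proofs.

\subsection{$\mathbb G(L(t))$ is fixed}

\begin{theorem}\label{thm:cfixed}
Let $L(t)\equiv L$, and let $\mathbb G(L)$ contain a spanning tree,
with root set $\mathcal R$. Then statements (i)--(iii) of
Theorem~\ref{thm:dfixed} hold for (\ref{eq:ct}).
\end{theorem}
{\it Proof.} Assumption~\ref{as:ct} holds with $t_k=k$, since the
weights are constant. The equilibria are the solutions of $Lv=0$,
so the proof of Theorem~\ref{thm:dfixed} applies with this $L$.
\hfill$\Box$

\subsection{$\mathbb G(L(t))$ is time-varying}

\begin{theorem}\label{thm:cvar}
Let Assumption~\ref{as:ct} hold, and let every $\mathbb H_k$
contain a spanning tree. Then statements (i) and (ii) of
Theorem~\ref{thm:dvar} hold for (\ref{eq:ct}), with $\varepsilon$
as in Lemma~\ref{lm:ct}.
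\end{theorem}
{\it Proof.} As for Theorem~\ref{thm:dvar}, this follows from
(\ref{eq:rate}), (\ref{eq:limit}) and the monotonicity of
$\|x(t)\|$. \hfill$\Box$

\begin{remark}
Theorem~\ref{thm:cfixed} gives Theorem~7 of \cite{XiCaJo16}, and
Theorem~\ref{thm:cvar} gives Theorems~8 and~9.
\end{remark}

\section{Illustrative examples}\label{se:examples}

Return to (\ref{eq:example}), where $N=3$, $T=1$ and $\gamma=1/3$.
For $\eta=1$ the roots are unbalanced, and (\ref{eq:rate}) gives
$\|x(t+3)\|\le\frac{26}{27}\|x(t)\|$. For $\eta=-1$ they are
balanced by $\sigma=(1,-1)$. Theorem~\ref{thm:dfixed} then holds
with $c=(x_1(0)-x_2(0))/2$ and $v=(1,-1,0)$, so three clusters form
whenever $c\neq0$.

Now keep $\eta=-1$, but let agent 3 average its opinion, with equal
weights, with that of agent 1 at even times and with that of agent
2 at odd times. Theorem~\ref{thm:dvar}(ii) applies. We have
$x_1(t)=-x_2(t)=c$ for $t\ge1$, and
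\[
x_3(t+2)=\tfrac14\big(x_3(t)-c\big)\qquad\text{for even } t\ge2 .
\]
Thus $x_3(t)$ tends to $-c/3$ along even times and to $c/3$ along
odd times. As already observed in \cite{XiCaJo16}, confinement
cannot be strengthened to convergence when the graph varies.

\section{Conclusion}\label{se:conclusion}

We have derived the opinion separation theorems of \cite{XiCaJo16}
from a single counting lemma. Either the largest modulus contracts
by a fixed factor within $N$ intervals, or the signs of the nearly
extreme opinions balance the roots of one of those intervals. The
discrete-time and continuous-time proofs differ only in the
elementary estimate (\ref{eq:step}). The factor in (\ref{eq:rate})
is a worst-case bound, and it would be useful to sharpen it for
particular families of graphs.

\end{document}
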